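# Optimal Approximation of Nearly Banded Matrices using Matrix-vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Nakatsukasa showed that probing recovers a matrix with exponential off-diagonal decay with a 2-norm error independent of the dimension $n$. We determine how far this guarantee extends. Suppose that $B$ lies within 2-norm distance $\varepsilon_m$ of the $m$-banded matrices for every $m$, where $\varepsilon_m$ is nonincreasing. With $3\le s\le n/16$ products with $B$ or $B^T$ and failure probability $\delta\le1/2$, the best worst-case error is
$$
\varepsilon_s+\frac1{\sqrt s}\sum_{s<m\le N}\frac{\varepsilon_m}{\sqrt m},\qquad N=\min\{n,\log(n/\delta)\},
$$
up to constant factors in the error and in $s$. The lower bound holds for all adaptive randomized algorithms, and a nonadaptive block probing method attains it. Recovery uniformly in $n$ is therefore possible exactly under Bernstein's condition $\sum\varepsilon_m/\sqrt m<\infty$. We prove the corresponding results on grids of any fixed dimension. For functions $f(A)$ of symmetric banded matrices, Bernstein's condition on the polynomial approximation errors of $f$ is sufficient, and an example shows that it cannot be weakened for linear nonadaptive methods. We also show that, as a dimension-independent guarantee under entrywise exponential decay, the Park–Nakatsukasa bound is optimal within a factor of $48$.

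## 1 Introduction

A function of a banded matrix is usually dense, but it is close to banded because polynomials in a banded matrix are banded [5]. This suggests approximating $B=f(A)$ from a few products $x\mapsto Bx$. The algorithm BaMRAM of Park and Nakatsukasa [19] does so with $s=2s_0+1$ periodic probing vectors. By [19, Theorem 4], its output satisfies
$$
|B_{ij}|<C\lambda^{|i-j|}\ \text{ for all } i,j\quad\Longrightarrow\quad\|\widehat B-B\|_2\le\frac{4C\lambda^{s_0+1}}{1-\lambda}.\tag{1}
$$
The dimension does not appear in (1). The authors note that their analysis also applies to slower decay, such as algebraic decay. In this paper we ask how slow the decay may be before every algorithm loses this independence of the dimension, and what the optimal error is on either side of that point.

We measure decay by the 2-norm distance $E_m(B)$ from $B$ to the $m$-banded matrices. This is the quantity that polynomial approximation controls. Let $A$ be symmetric and $k$-banded, and let $\mathcal E_m(f)$ be the error of best uniform approximation of $f$ by polynomials of degree at most $m$ on an interval containing the spectrum. Then
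$$
E_{km}(f(A))\le\mathcal E_m(f).\tag{2}
$$

One might expect $O(m)$ products to give error $O(E_m(B))$. They do not. If we know only that $E_m(B)\le(1+m)^{-\alpha}$, then this rate is attainable uniformly in $n$ for $\alpha>1/2$. For $\alpha\le1/2$, no algorithm with a fixed number of products has bounded error as $n$ grows. The obstruction is that many small, distant entries can conceal one large diagonal entry from all the products.

Throughout, we count products with $B$. If products with a banded $A$ are available, then $A$ itself can be read off [9, 19], and our lower bounds do not apply.

### 1.1 Existing methods

Probing originates with Curtis, Powell and Reid [9], and Bekas, Kokiopoulou and Saad [4] proposed it for matrices with decay. Frommer, Schimmel and Schweitzer [12] analyze it for matrix functions, including dimension-independent bounds under exponential decay. These results and (1) are upper bounds for particular methods. When the entries of $A$ are available, the splitting method of Cortinovis, Kressner and Massei [8] attains error $O(\mathcal E_m(f))$, so the threshold found here is a consequence of access through products.

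Optimal query counts are well understood in the Frobenius norm. Amsel et al. [1] prove that $\Theta(k/\eta)$ products are necessary and sufficient for a $(1+\eta)$-optimal $k$-banded approximation, independently of $n$. Musco and Ramesh [18] treat arbitrary sparsity patterns, and [2, 13] treat more general families. Our results show that the 2-norm behaves differently.

For the diagonal alone, $\log n$ enters entrywise upper bounds through a union bound [3]. Liaw et al. [17, Appendix C] give an adaptive lower bound for estimating all diagonal entries, using a single symmetric Gaussian matrix. We know of no earlier matching 2-norm bounds for a general rate of decay.

Several of our tools are borrowed. Random signs are combined with probing in [1, 11], and bounding the norm of a banded error through its blocks is familiar from covariance estimation [7]. Truncated Gaussian priors were used against randomized algorithms by Heinrich [14], and Gaussian conditioning is standard in matrix-vector lower bounds [21]. The condition $\sum\varepsilon_m/\sqrt m<\infty$ is Bernstein's criterion for absolute convergence of a Fourier series, and Rudin–Shapiro polynomials are the classical means of showing its sharpness [15, 20].

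### 1.2 Contributions

Our main contribution is a lower bound for every nonincreasing bound on $E_m(B)$, valid for adaptive randomized algorithms with arbitrary output (Theorem 4). A block probing method matches it up to constant factors in the error and the number of products (Theorem 1). To this precision, randomization with constant failure probability replaces $n$ by $\log n$, while adaptivity and the transpose give nothing. As consequences we obtain the exact threshold for dimension-independent recovery and the optimal order of the approximation factor for banded approximation in the 2-norm (Corollaries 5 and 6).

Our second contribution concerns the two narrower classes studied in [19]. Under entrywise exponential decay, no dimension-independent guarantee improves (1) by more than a factor of $48$ (Proposition 7). For functions of symmetric tridiagonal matrices, Bernstein's condition is sharp among linear nonadaptive methods, whether deterministic or randomized (Theorem 8).

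### 1.3 Notation

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_*$ for the nuclear norm and $e_i$ for a coordinate vector. To cover Kronecker sums and other grid operators, we index matrices by $\{1,\dots,\nu\}^d$, so that $n=\nu^d$, and let $|i-j|$ denote the maximum-norm distance. A matrix is *$m$-banded* if its entries vanish for $|i-j|>m$. Ordinary banded matrices correspond to $d=1$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise.

A *profile* is a sequence $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$. Its class is
$$
\mathcal B_n(\varepsilon)=\{B\in\mathbb R^{n\times n}:E_m(B)\le\varepsilon_m\text{ for all }m\ge0\}.
$$
An *algorithm with $s$ products* multiplies $B$ or $B^T$ by at most $s$ adaptively chosen vectors and returns any matrix $\widehat B$. It may use randomness and arbitrary measurable computation. We let $\operatorname{err}_n(s,\delta)$ be the infimum of those $\eta$ for which some such algorithm satisfies $\mathbb P(\|\widehat B-B\|>\eta)\le\delta$ for every $B\in\mathcal B_n(\varepsilon)$.

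For $0\le\delta\le1/2$, put $N=\min\{n,\log(n/\delta)\}$, with $N=n$ when $\delta=0$. For an integer $r\ge1$, let $L\ge0$ be the smallest integer with $(2^{L+1}r)^d>N$, and define
$$
\Phi(r):=\sum_{l=0}^L2^{ld/2}\varepsilon_{2^lr}\ \asymp\ \varepsilon_r+r^{-d/2}\sum_{r<m\le N^{1/d}}m^{d/2-1}\varepsilon_m.\tag{3}
$$
The equivalence follows by grouping the last sum dyadically.

## 2 Approximation for nearly banded matrices

### 2.1 Strategy for recovering nearly banded matrices

The proof of (1) adds the absolute values of the entries that probing confuses with one another. We instead probe whole blocks, and bound the combined effect of many blocks by a 2-norm.

Pad $B$ with zeros so that the side of the grid is a multiple of $r$. This does not increase any $E_m(B)$. Divide the grid into cubes of side $r$, indexed by $a\in\{1,\dots,\lceil\nu/r\rceil\}^d$. There are at most $n$ cubes, and they split $B$ into blocks $B_{ab}$ of size $q=r^d$. We write $b\equiv c$ when $b$ and $c$ agree modulo $3$ in every coordinate. This gives $3^d$ colors.

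**Algorithm 1 (block probing).**

1. Choose an orthogonal matrix $Q_c\in\mathbb R^{q\times q}$ for each cube. The deterministic version takes $Q_c=I$. The randomized version takes independent Haar-distributed matrices.
2. For each color $\chi$, compute $BX_\chi$, where block row $c$ of $X_\chi$ is $Q_c$ if $c$ has color $\chi$, and zero otherwise.
3. For $|a-b|\le1$, set $\widehat B_{ab}=(BX_\chi)_aQ_b^T$, where $\chi$ is the color of $b$. Set all other blocks to zero.

The algorithm uses $(3r)^d$ nonadaptive products with $B$, and needs neither the profile nor $\delta$. Its output is $(2r-1)$-banded. The deterministic version only copies entries of the products, and the randomized version takes $O(nq^2)$ further operations when $r\le\nu$. For $d=1$, the deterministic probing vectors are the periodic vectors of [19], with period $3r$.

### 2.2 Analysis of Algorithm 1

**Theorem 1.** *Let $B\in\mathcal B_n(\varepsilon)$, $r\ge1$ and $0\le\delta\le1/2$. The randomized version of Algorithm 1 satisfies*
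$$
\|\widehat B-B\|\lesssim\Phi(r)
$$
*with probability at least $1-\delta$. The deterministic version satisfies this bound with $N=n$.*

*Proof.* Let $\mathcal T$ set all blocks with $|a-b|>1$ to zero. For any $G$, the matrix $\mathcal TG$ is a sum of $3^d$ matrices with at most one nonzero block in each block row and column. Hence
$$
\|\mathcal TG\|\le3^d\max_{|a-b|\le1}\|G_{ab}\|.\tag{4}
$$
Since $\mathcal T$ fixes $r$-banded matrices, $\|\mathcal TB-B\|\le(3^d+1)\varepsilon_r$. By (4), it remains to bound the blocks
$$
\widehat B_{ab}-B_{ab}=\Big(\sum_{c\equiv b,\ |c-a|>1}B_{ac}Q_c\Big)Q_b^T,\qquad|a-b|\le1.
$$
Every $2^lr$-banded matrix vanishes on the blocks with $|c-a|>2^l$. Thus, for any set $S$ of such cubes $c$, the block row $[B_{ac}]_{c\in S}$ satisfies
$$
\big\|[B_{ac}]_{c\in S}\big\|\le\varepsilon_{2^lr}.\tag{5}
$$
The shell $S_l=\{c\equiv b:2^l<|c-a|\le2^{l+1}\}$ contains at most $\lceil(2^{l+2}+1)/3\rceil^d\le2^{(l+1)d}$ cubes. Stacking their matrices $Q_c$ gives a matrix of norm $|S_l|^{1/2}$, so
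$$
\sum_{l=0}^L\Big\|\sum_{c\in S_l}B_{ac}Q_c\Big\|\le2^{d/2}\Phi(r).
$$
If $N=n$, then $2^{L+1}r>\nu$ and no cubes remain. This proves the bound for every choice of the $Q_c$.

Otherwise $N=\log(n/\delta)$. Let $Z$ be the sum of $B_{ac}Q_c$ over the remaining cubes, and let $\eta=\varepsilon_{2^Lr}$. For fixed unit vectors $x,y$,
$$
x^TZy=\sum_c\langle B_{ac}^Tx,Q_cy\rangle,\qquad\sum_c\|B_{ac}^Tx\|^2\le\eta^2
$$
by (5). The vectors $Q_cy$ are independent and uniform on the sphere. The even moments of a coordinate of such a vector are at most those of $\mathcal N(0,1/q)$. Therefore $\mathbb E\exp(\tau x^TZy)\le\exp(\tau^2\eta^2/(2q))$ for all real $\tau$.

A Chernoff bound, applied over two $1/4$-nets of size at most $9^q$, gives
$$
\mathbb P(\|Z\|>2\eta t)\le9^{2q}\exp(-qt^2/2).
$$
There are at most $3^dn$ pairs $(a,b)$. The total failure probability is at most $\delta$ if we take
$$
t^2=\frac2q\big(2q\log9+d\log3+N\big)\lesssim1+\frac Nq\lesssim2^{Ld}.
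$$
Then $\|Z\|\lesssim2^{Ld/2}\varepsilon_{2^Lr}\le\Phi(r)$ for all pairs. ∎

**Remark 2.**

1. Let $A$ be symmetric and $k$-banded. By (2), the deterministic version with $(3km)^d$ products gives
$$
\|\widehat{f(A)}-f(A)\|\lesssim\sum_{l\ge0}2^{ld/2}\mathcal E_{2^lm}(f).\tag{6}
$$
For example, $\mathcal E_m(\sqrt x)=O(1/m)$ on $[0,1]$. For $d=1$ and $0\preceq A\preceq I$, we therefore recover $\sqrt A$ to accuracy $O(1/m)$ from $3km$ products, whatever the dimension or condition number. The entrywise bound $O(k/|i-j|)$ implied by (2) is not summable, so the argument behind (1) does not give this.

2. For $d=1$, BaMRAM with $2r+1$ products has error $\lesssim\log(r+1)\,\Phi(r)$ with $N=n$. To see this, let $X$ be its probing matrix, let $\mathcal S$ be truncation to bandwidth $r$, and let $R$ be the residual of a best $r$-banded approximation to $B$. The error equals $\mathcal S\mathcal T(RXX^T)-R$. Any $j$ consecutive rows of $X$ have norm $\lceil j/(2r+1)\rceil^{1/2}$, so the shell argument bounds each block row of $RX$ by $O(\Phi(r))$. Now use (4) and the fact that $\mathcal S$ has norm $O(\log(r+1))$ [6].

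## 3 Lower bounds for nearly banded matrices

### 3.1 Strategy for hiding a large entry

**Example.** Suppose that the only product is with the all-ones vector $\mathbf 1\in\mathbb R^p$. Let $u=e_1-\mathbf 1/p$ and $D=\sqrt p\,uu^T$. Then
$$
D\mathbf 1=0,\qquad\|D\|=\sqrt p\,(1-1/p),\qquad\|D-\sqrt p\,e_1e_1^T\|\le3.
$$
A perturbation of norm at most $3$ has hidden a diagonal entry of size $\sqrt p$.

We use this construction at every dyadic scale, always at the same diagonal entry, so that the hidden amounts add up. Against a randomized algorithm, it succeeds in a block of size $p$ with probability $\exp(-O(p))$. There are about $n/p$ independent blocks, so we can afford $p\asymp\log(n/\delta)$.

We need two standard facts.

* **(G1)** Suppose that a deterministic algorithm makes finitely many adaptive linear measurements of a standard Gaussian vector $g$. Given the results, $g$ has density proportional to $\exp(-\|g\|^2/2)$ on the affine subspace consistent with them. This follows by conditioning on one measurement at a time; see [22, Chapter 6].
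* **(G2)** An $m\times m$ standard Gaussian matrix satisfies $\mathbb P(\|Z\|>2\sqrt m+t)\le\exp(-t^2/2)$ [10, Theorem II.13].

**Lemma 3.** *Let $\Lambda$ be a linear map from a finite-dimensional Euclidean space $\mathcal H$ to $\mathbb R^{p\times p}$. Let $\mu$ be the standard Gaussian measure on $\mathcal H$ conditioned on a set $K$ of positive measure, and let $K_1,\dots,K_p\subset K$ satisfy $\mu(K_i)\ge0.99$. Suppose that for all subspaces $V,W\subset\mathbb R^p$ with $\dim V+\dim W\le s$, at least half of the indices $i$ admit a vector $h\in\mathcal H$ such that*

* *(a) $\Lambda(h)V=0$, $\Lambda(h)^TW=0$ and $\|\Lambda(h)\|\ge\theta$;*
* *(b) $g\pm h\in K$ and $\|g\pm h\|^2\le\|g\|^2+2\gamma$ for every $g\in K_i$.*

*Let $B$ have $M$ disjoint principal blocks $\Lambda(g_1),\dots,\Lambda(g_M)$, with the $g_b$ drawn independently from $\mu$, and let $B$ be zero elsewhere. Then every algorithm with $s$ products satisfies*
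$$
\mathbb P(\|\widehat B-B\|\ge\theta)\ge0.9\big(1-\exp(-M\mathrm e^{-\gamma}/8)\big).
$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Condition on its queries and their answers, which fixes $\widehat B$. Each answer imposes separate linear constraints on the blocks. By (G1) and Bayes' rule, the $g_b$ remain independent. The conditional law $\mu_b$ of $g_b$ has density proportional to $1_K(g)\exp(-\|g\|^2/2)$ on an affine subspace $F_b$.

Call block $b$ *typical* if $p^{-1}\sum_i\mu_b(K_i^c)<1/4$. This average has expectation at most $0.01$, so a block is atypical with probability at most $0.04$. With probability at least $0.9$, at least half of the blocks are typical.

Fix a typical block. Let $V$ and $W$ be spanned by the restrictions to this block of the vectors multiplied by $B$ and by $B^T$, respectively. More than half of the indices have $\mu_b(K_i)>1/2$, so one of them admits a vector $h$ satisfying (a) and (b).

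By (a), translation by $\pm h$ preserves $F_b$. Also, for every $g$, at least one of $\Lambda(g+h)$ and $\Lambda(g-h)$ is at distance at least $\theta$ from the corresponding block of $\widehat B$. For one of the two signs, the points $g\in K_i\cap F_b$ with this property have $\mu_b$-measure at least $1/4$. By (b), their translate has measure at least $\mathrm e^{-\gamma}/4$.

Each typical block therefore has error at least $\theta$ with conditional probability at least $\mathrm e^{-\gamma}/4$. If there are at least $M/2$ typical blocks, independence shows that all of them avoid this with probability at most $\exp(-M\mathrm e^{-\gamma}/8)$. ∎

### 3.2 Analysis for a general profile

**Theorem 4.** *There is a constant $c_d>0$ with the following property. Let $r\le\nu$, $1\le s\le r^d/16$ and $0\le\delta\le1/2$. For every profile and every algorithm with $s$ products, there is a symmetric $B\in\mathcal B_n(\varepsilon)$ with $\|B\|\le5\Phi(r)$ such that*
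$$
\mathbb P\big(\|\widehat B-B\|\ge c_d\,\Phi(r)\big)>\delta.
$$

*Proof.* Write $q=r^d\ge16$. We may assume $\varepsilon_r>0$. In both cases below we use a random $B$, and averaging then gives a fixed one.

**Case 1: $L<5$.** Here $\Phi(r)\lesssim\varepsilon_r$. Let $Z$ be a $q\times q$ standard Gaussian matrix, let $G=(Z+Z^T)/2$, and place $B=\varepsilon_rG/(5\sqrt q)$ on one cube of side $r$. By (G2), $\|B\|\le\varepsilon_r$ with probability at least $0.99$. In that event $B\in\mathcal B_n(\varepsilon)$, since $B$ is $r$-banded.

Condition on the algorithm's random choices, queries and answers. Let $\Pi$ project onto the orthogonal complement of the queries restricted to the cube. Its rank is $q'\ge15q/16$. By (G1), $\Pi Z\Pi$ is standard Gaussian on the range of $\Pi$. For a unit vector $v$ in this range, $\Pi Gv$ has covariance $(\Pi+vv^T)/2$, so its density is at most $\pi^{-q'/2}$.

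A ball of radius $\rho$ in $\mathbb R^{q'}$ has volume at most $(2\pi\mathrm e\rho^2/q')^{q'/2}$. The event $\|\widehat B-B\|<\varepsilon_r/50$ confines $\Pi Gv$ to a fixed ball of radius $\sqrt q/10$, so it has probability at most
$$
\Big(\frac{2\mathrm eq}{100q'}\Big)^{q'/2}<0.01.
$$
With probability at least $0.98$, the matrix $B$ is admissible and the error is at least $\varepsilon_r/50$.

**Case 2: $L\ge5$.** Put $L'=L-5$, $q_l=2^{ld}q$ and $p=q_{L'}$. The definition of $L$ gives $p\le2^{-5d}N$. Define
$$
\Delta_l=\varepsilon_{2^lr}-\varepsilon_{2^{l+1}r}\quad(0\le l<L'),\qquad\Delta_{L'}=\varepsilon_{2^{L'}r},\qquad\Theta=\sum_{l=0}^{L'}2^{ld/2}\Delta_l.
$$
Then $\varepsilon_r\le\Theta\le\Phi(r)$. Summation by parts gives
$$
\Theta\ge(1-2^{-1/2})\sum_{l=0}^{L'}2^{ld/2}\varepsilon_{2^lr}\gtrsim\Phi(r),
$$
because each term of $\Phi(r)$ is at most $2^{d/2}$ times the preceding one. We apply Lemma 3 with $\theta=\Theta/32$.

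*The distribution.* Take a cube of side $2^{L'}r$, which has $p$ sites. For $0\le l\le L'$, let $\mathcal J_l$ be its partition into cubes of side $2^lr$. An element $g\in\mathcal H$ consists of a vector $z\in\mathbb R^p$ and a matrix $Z_J\in\mathbb R^{J\times J}$ for every cube $J$ of every partition. Its squared norm is the sum of the squares of all these entries. Extending matrices by zero, set
$$
\Lambda(g)=\Theta\operatorname{diag}(z)+\sum_{l=0}^{L'}\frac{\Delta_l}{8\sqrt{q_l}}\sum_{J\in\mathcal J_l}\frac{Z_J+Z_J^T}2,
$$
$$
K=\{g:\|z\|_\infty\le4,\ \|Z_J\|\le8\sqrt{|J|}\text{ for all }J\},
$$
$$
K_i=\{g\in K:|z_i|\le3,\ \|Z_J\|\le4\sqrt{|J|}\text{ for all }J\ni i\}.
$$
For $g\in K$, the term of level $l$ is $2^lr$-banded and has norm at most $\Delta_l$. Hence
$$
E_m(\Lambda(g))\le\sum_{l:\,2^lr>m}\Delta_l\le\varepsilon_m,\qquad\|\Lambda(g)\|\le4\Theta+\varepsilon_r\le5\Phi(r).
$$
The same bounds hold for a matrix $B$ with such blocks on disjoint cubes. The grid contains $M\ge n/(2^dp)$ disjoint cubes of side $2^{L'}r$.

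Under $\mu$ the components of $g$ are independent, and conditioning only reduces the tail probabilities of their norms. By (G2),
$$
\mu(K_i^c)\le\mathbb P(|\mathcal N(0,1)|>3)+\sum_l\exp(-2q_l)<0.01.
$$

*The hidden direction.* Let $V,W$ be as in Lemma 3, and put $U=V+W$. For a site $i$, let $J_l\in\mathcal J_l$ be the cube containing it. Let $t_l\in\mathbb R^{J_l}$ be the orthogonal projection of $e_i$ onto the space $\{v|_{J_l}:v\in U\}$. After extension by zero, $u_l=e_i-t_l$ is orthogonal to $U$.

Each projector has trace at most $s$. The average of $\|t_l\|^2$ over $i$ is therefore at most $s/q_l\le2^{-ld}/16$. Call level $l$ *good for $i$* if
$$
\|t_l\|\le\tfrac12\,2^{-ld/2}.
$$
Each level is good for at least three quarters of the sites. Markov's inequality, applied to the total weight of the other levels, shows that at least half of the sites satisfy
$$
\Theta_i:=\sum_{l\text{ good for }i}2^{ld/2}\Delta_l\ge\Theta/2.
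$$
Fix such a site. Let $h$ have $z$-component $\Theta_ie_i/(8\Theta)$. For every good level, let its $J_l$-component be
$$
H_l=2^{ld/2}\sqrt{q_l}\,(u_lu_l^T-e_ie_i^T),
$$
and let all other components vanish. The terms in $e_ie_i^T$ cancel, leaving
$$
\Lambda(h)=\frac18\sum_{l\text{ good for }i}2^{ld/2}\Delta_l\,u_lu_l^T.
$$
This symmetric matrix annihilates $U$. For good levels $(u_l)_i=1-\|t_l\|^2\ge3/4$, so $\Lambda(h)_{ii}\ge9\Theta/256\ge\theta$. This proves (a).

For (b), expanding $u_lu_l^T$ gives
$$
\|H_l\|_*\le2^{ld/2}\sqrt{q_l}\,\big(2\|t_l\|+\|t_l\|^2\big)\le2\sqrt{q_l}.
$$
The $z$-component of $h$ has norm at most $1/8$. Thus $g\pm h\in K$ for $g\in K_i$. Moreover, $|\langle Z_{J_l},H_l\rangle|\le\|Z_{J_l}\|\,\|H_l\|_*\le8q_l$ and $\|H_l\|_F^2\le4q_l$. Since $\sum_lq_l\le2p$,
$$
\|g\pm h\|^2-\|g\|^2\le1+20\sum_lq_l\le42p.
$$
Hence (b) holds with $\gamma=21p$.

*The failure probability.* For $\delta=0$, Lemma 3 already gives a positive probability. For $\delta>0$, we have
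$$
21p+\log(2^{d+4}p)\le(d+26)p\le2^{5d}p\le\log(n/\delta),
$$
so $M\mathrm e^{-\gamma}\ge16\delta$. Lemma 3 gives failure probability at least $0.9(1-\mathrm e^{-2\delta})$, which exceeds $\delta$ for $0<\delta\le1/2$. ∎

### 3.3 The threshold and the optimal rates

For $3^d\le s\le n/16$, Theorems 1 and 4 give
$$
\Phi\big(\lceil(16s)^{1/d}\rceil\big)\ \lesssim\ \operatorname{err}_n(s,\delta)\ \lesssim\ \Phi\big(\lfloor s^{1/d}/3\rfloor\big).\tag{7}
$$

**Corollary 5.** *Fix $d$, a profile and $0\le\delta\le1/2$.*

1. *If $\sum_{m\ge1}m^{d/2-1}\varepsilon_m<\infty$, then $\sup_n\operatorname{err}_n(s,\delta)\to0$ as $s\to\infty$.*
2. *Otherwise $\operatorname{err}_n(s,\delta)\to\infty$ as $n\to\infty$, for every fixed $s\ge1$. For all large $n$, the optimal error is at least $c_d/5$ even on the symmetric members of the class with $\|B\|\le1$.*

*Proof.* The two limits follow from (3) and Theorems 1 and 4. For the last assertion, fix $r$ with $r^d\ge16s$ and take $n$ so large that $r\le\nu$ and $5\Phi(r)\ge1$. Apply Theorem 4 to the smaller profile $\varepsilon/(5\Phi(r))$. ∎

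**Corollary 6.** *Let $3^d\le s\le n/16$ and $0\le\delta\le1/2$.*

1. *For $\varepsilon_m=(1+m)^{-\alpha}$, with constants depending on $d$ and $\alpha$,*
$$
\operatorname{err}_n(s,\delta)\asymp\begin{cases}s^{-\alpha/d},&\alpha>d/2,\\ s^{-1/2}\log(2+N/s),&\alpha=d/2,\\ s^{-1/2}(s+N)^{1/2-\alpha/d},&0\le\alpha<d/2.\end{cases}
$$
2. *Suppose also that $s\ge(3k)^d$. The best factor $\Gamma$ for which an algorithm with $s$ products can guarantee $\|\widehat B-B\|\le\Gamma E_k(B)$ with probability at least $1-\delta$, for every matrix $B$, satisfies*
$$
\Gamma\asymp\sqrt{1+N/s}.
$$

*Proof.* For part 1, sum the geometric series in (3), use $2^{Ld}\asymp1+N/r^d$, and apply (7). The lower bound in part 2 is the case $\alpha=0$, in which every member of the class has $E_k(B)\le1$. For the upper bound, apply Theorem 1 with $\varepsilon_m=E_m(B)$ and $r=\lfloor s^{1/d}/3\rfloor\ge k$. ∎

In particular, for fixed bandwidth and constant failure probability, a constant-factor approximation in the 2-norm takes $\Theta(\log n)$ products. Deterministically it takes $\Theta(n)$. In the Frobenius norm, $O(1)$ random products suffice [1].

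### 3.4 Entrywise exponential decay

Lemma 3 also applies under the hypothesis of (1), with no loss in the number of products. From now on $d=1$.

**Proposition 7.** *Fix $C>0$, $0<\lambda<1$ and $s=2s_0+1$. For all sufficiently large $n$ and every algorithm with $s$ products, there is a matrix $B$, not necessarily symmetric, with $|B_{ij}|<C\lambda^{|i-j|}$ and*
$$
\mathbb P\Big(\|\widehat B-B\|\ge\frac{C\lambda^{s_0+1}}{12(1-\lambda)}\Big)>\frac12.
$$

*Proof.* Let $\ell=\lfloor1/(1-\lambda)\rfloor$, $p=s+\ell$ and $C'=0.95C$. In Lemma 3 take $\mathcal H=\mathbb R^{p\times p}$ and
$$
\Lambda(g)=\tau g,\qquad K=\{g:|\tau g_{ij}|\le C'\lambda^{|i-j|}\text{ for all }i,j\},\qquad K_i=K/2.
$$
Choose $\tau>0$ so small that $\mu(K/2)\ge0.99$. Since $K$ is bounded, a single finite $\gamma$ makes (b) hold for all $h\in K/2$.

Given $V,W$, choose intervals $J,I\subset\{1,\dots,p\}$ of lengths $\dim V+\ell$ and $s-\dim V+\ell$, with centers $1/2$ apart. Then $|i-j|\le s_0+\ell$ on $I\times J$. Let $v$ be a vertex of the polytope $\{v\in[-1,1]^J:v\perp V\}$. The polytope has dimension at least $\ell$, so at least $\ell$ coordinates of $v$ equal $\pm1$. Choose $w\in[-1,1]^I$ with $w\perp W$ in the same way.

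Define $h\in K/2$ by $\Lambda(h)=\frac12C'\lambda^{s_0+\ell}wv^T$. We have $\ell\ge1/(2(1-\lambda))$, and $\lambda\ge1-1/\ell$ implies $\lambda^{\ell-1}\ge1/\mathrm e$. Therefore
$$
\|\Lambda(h)\|\ge\tfrac12C'\ell\lambda^{s_0+\ell}\ge\frac{C\lambda^{s_0+1}}{12(1-\lambda)}.
$$
This proves (a). Apply Lemma 3 with $M=\lfloor n/p\rfloor\to\infty$. ∎

## 4 Lower bounds for functions of banded matrices

By (6), probing converges uniformly over symmetric tridiagonal matrices of all sizes with $\|A\|\le1$ whenever $\sum_m\mathcal E_m(f)/\sqrt m<\infty$. Here $\mathcal E_m$ refers to $[-1,1]$. The hard matrices of Section 3 were not constructed as functions of tridiagonal matrices, so sharpness for matrix functions needs a separate example.

A *linear method with $s$ products* chooses $X\in\mathbb R^{n\times s}$ and a linear map $\mathcal L$, and returns $\mathcal L(BX)$. The choice may be random and may depend on $n$ and $f$, but not on $A$. This includes BaMRAM, Algorithm 1, probing by graph coloring [12] and the least-squares method of [1].

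**Theorem 8.** *Let $\varepsilon$ be a profile with $\varepsilon_m\to0$ and $\sum_{m\ge1}\varepsilon_m/\sqrt m=\infty$. There are a continuous function $f$ with $\mathcal E_m(f)\le\varepsilon_m$ for all $m$, and a constant $c_f>0$, with the following property. For every $s\ge1$ and all sufficiently large $n$, every linear method with $s$ products satisfies*
$$
\mathbb P\big(\|\mathcal L(f(A)X)-f(A)\|>c_f\big)\ge1/5
$$
*for some symmetric tridiagonal $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$.*

*Proof.* **Step 1: the function.** The Rudin–Shapiro signs $\rho_m=\pm1$ satisfy $|\sum_{m<2^j}\rho_mz^m|\le2^{(j+1)/2}$ for $|z|=1$ and $j\ge0$ [20]. With $T_m$ the Chebyshev polynomials, put
$$
f=\sum_{j\ge0}\Delta_j\,2^{-(j+1)/2}\sum_{m=0}^{2^j-1}\rho_mT_m,\qquad\Delta_j=\varepsilon_{2^j}-\varepsilon_{2^{j+1}}.
$$
The $j$th term is bounded by $\Delta_j$. Thus the series converges uniformly and $\mathcal E_m(f)\le\sum_{2^j>m}\Delta_j\le\varepsilon_m$. The Chebyshev coefficients of $f$ are $\rho_mw_m$, where
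$$
w_m=\sum_{j:\,2^j>m}2^{-(j+1)/2}\Delta_j.
$$
The sequence $w_m$ is positive and nonincreasing, and it is square summable by Parseval's identity.

Set $\kappa_l=w_{2^{l+1}}-w_{2^{l+2}}=2^{-(l+3)/2}\Delta_{l+2}$. Since $\sum_j2^{j/2}\varepsilon_{2^j}\lesssim\sum_j2^{j/2}\Delta_j$, the hypothesis gives $\sum_l2^l\kappa_l=\infty$. Choose $l_0\le l_1$ with
$$
w_{2^{l_0+1}}\le\tfrac12,\qquad\sum_{l=l_0}^{l_1}2^l\kappa_l\ge2s.
$$

Let $A_0=\operatorname{tridiag}(1/2,0,1/2)\in\mathbb R^{p\times p}$ and $F=f(A_0)$. Let $\Omega$ be a central interval of $2^{l_1}$ indices. For $m\ge1$ and indices farther than $m$ from both ends, $T_m(A_0)_{ab}$ is $1/2$ when $|a-b|=m$ and zero otherwise. By uniform convergence, we can fix $p$, depending only on $f$ and $s$, so that
$$
|F_{ab}|\ge w_{|a-b|}/4\qquad(a,b\in\Omega,\ a\ne b).\tag{8}
$$
Choose $x_0,x_1\in[-1,1]$, independently of $s$, with $\beta:=|f(x_0)-f(x_1)|>0$. Let $\mathcal A$ be the finite set consisting of the $p\times p$ diagonal matrices with diagonal entries in $\{x_0,x_1\}$, and the matrices $\Sigma A_0\Sigma$ with $\Sigma$ a diagonal sign matrix.

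**Step 2: a vector missed by the products.** We claim that for every $X\in\mathbb R^{p\times s}$ there are $i\in\Omega$ and a vector $u$ supported on $\Omega$ with
$$
u^TX=0,\qquad|u_i-1|\le\tfrac12,\qquad|u_b|\le w_{2|b-i|}\quad(b\ne i).\tag{9}
$$
For $l_0\le l\le l_1$, partition $\Omega$ into intervals $J$ of length $2^l$. Equip the column space of $X(J,:)$ with the 1-norm. Auerbach's lemma and the Hahn–Banach theorem give a basis $v^1,\dots,v^k$ of this space, with $k\le s$, and vectors $y^1,\dots,y^k\in\mathbb R^J$ biorthogonal to it, such that $\|v^j\|_1=\|y^j\|_\infty=1$.

For $i\in J$, put $t_{l,i}=\sum_jv^j_i\,y^j$, extended by zero. Then $(e_i-t_{l,i})^TX=0$ and
$$
\|t_{l,i}\|_\infty\le\tau_{l,i}:=s2^{-l}+\sum_j|v_i^j|.
$$
The average of $\tau_{l,i}$ over $i\in\Omega$ is at most $2s2^{-l}$. By Jensen's inequality, some $i$ satisfies
$$
\sum_{l=l_0}^{l_1}\frac{\kappa_l}{\tau_{l,i}}\ge\sum_{l=l_0}^{l_1}\frac{2^l\kappa_l}{2s}\ge1.
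$$
Choose weights $0\le\zeta_l\le\kappa_l/\tau_{l,i}$ with sum $1$, and set $u=e_i-\sum_l\zeta_lt_{l,i}$. Then $u^TX=0$ and $|u_i-1|\le\sum_{l\ge l_0}\kappa_l\le1/2$. For $b\ne i$, only levels with $2^l>|b-i|$ contribute to $u_b$, and their $\kappa_l$ sum to at most $w_{2|b-i|}$. This proves (9). In particular,
$$
\|u\|^2\le\frac94+2\sum_{m\ge1}w_{2m}^2,\tag{10}
$$
and the right side depends only on $f$.

**Step 3: deterministic methods.** Fix a deterministic linear method in dimension $p$, and write
$$
\mathcal R(B)=B-\mathcal L(BX),\qquad\omega=\max_{A,A'\in\mathcal A}\|\mathcal R(f(A)-f(A'))\|.
$$
Take $i$ and $u$ from (9). Let $Y$ be the symmetric matrix with $\langle Y,B\rangle=\mathcal R(B)_{ii}$ for all symmetric $B$. Since $uu^TX=0$, we have $u^TYu=u_i^2\ge1/4$.

The numbers $\langle Y,f(A)\rangle$ with $A\in\mathcal A$ lie in an interval of length $\omega$. The diagonal members of $\mathcal A$ therefore give $\sum_a|Y_{aa}|\le\omega/\beta$.

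Let $H$ have zero diagonal and off-diagonal entries $Y_{ab}F_{ab}$. Because $f(\Sigma A_0\Sigma)=\Sigma F\Sigma$, the values $\sigma^TH\sigma$ over sign vectors $\sigma$ also lie in an interval of length $\omega$. Their mean is zero, so $|\sigma^TH\sigma|\le\omega$. This bound extends to $[-1,1]^p$, since the form is affine in each coordinate. Polarization then gives $\|H\sigma\|_1\le2\omega$ for sign vectors. As in Littlewood's mixed-norm inequality, we average over $\sigma$ and use Khintchine's inequality $\mathbb E|x^T\sigma|\ge\|x\|/\sqrt2$ to obtain
$$
\sum_b\|H(:,b)\|\le3\omega.
$$
If $a\ne b$ lie in $\Omega$ and $|a-i|\le|b-i|$, then $b\ne i$ and $|a-b|\le2|b-i|$. By (8) and (9), $|u_b|\le4|F_{ab}|$. Ordering each pair in this way gives
$$
\frac14\le u^TYu\le\|u\|^2\sum_a|Y_{aa}|+8\sum_{a,b}|H_{ab}||u_a|\le\Big(\frac{\|u\|^2}\beta+24\|u\|\Big)\omega.
$$
By (10), $\omega>2c_f$ for a constant $c_f>0$ that depends only on $f$.

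**Step 4: randomized methods.** Let $M=\lfloor n/p\rfloor$. Let $A=\operatorname{diag}(A_1,\dots,A_M,0)$ with the $A_j$ independent and uniform on $\mathcal A$, and let $A'$ be an independent copy. Condition on $X$ and $\mathcal L$, and define $\mathcal R$ as before, now in dimension $n$. By linearity,
$$
\mathcal R(f(A))-\mathcal R(f(A'))=\sum_{j=1}^M\xi_j,
$$
where $\xi_j$ is the image under $\mathcal R$ of $f(A_j)-f(A_j')$ placed in block $j$. The $\xi_j$ are independent and symmetrically distributed.

Restricting the input and output to block $j$ gives a linear method in dimension $p$. Step 3 therefore shows that $\mathbb P(\|\xi_j\|>2c_f)\ge|\mathcal A|^{-2}$. Lévy's inequality [16, Proposition 2.3] states that
$$
\mathbb P\big(\max_j\|\xi_j\|>t\big)\le2\,\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|>t\Big).
$$
Since $A$ and $A'$ have the same distribution,
$$
\mathbb P\big(\|\mathcal R(f(A))\|>c_f\big)\ge\tfrac14\big(1-(1-|\mathcal A|^{-2})^M\big),
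$$
which is at least $1/5$ for large $n$. Averaging over $X$ and $\mathcal L$ gives a fixed $A$ with the stated property. ∎

## 5 Discussion and extensions

For the classes $\mathcal B_n(\varepsilon)$, the bounds (7) determine the optimal error up to constant factors in the error and the number of products. The dimension-independent guarantee of [19] extends exactly as far as Bernstein's condition. On a $d$-dimensional grid the critical algebraic exponent is $d/2$. Thus the rate $E_m(B)=O(1/m)$ suffices on a line, but by itself does not suffice on a planar grid.

Two restrictions remain. First, Theorem 8 covers linear nonadaptive methods only. A nonlinear method that knows $B=f(A)$ could exploit the small number of parameters in $A$, and our results do not exclude this. Second, Proposition 7 concerns guarantees that hold for all $n$. Under entrywise decay at moderate $n$, randomized methods with access to $B^T$ may do better, and we have not determined their optimal error.
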